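# Local Causal Discovery with Feedback and Arbitrary Latent Confounding in Stable, Randomly Wired Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

With cycles and latent variables, local constraint-based methods return a target's part of the σ-PAG, which is uninformative once a latent variable affects the whole system. We show that the causal structure itself is recoverable for almost every target when the wiring is random and independent of the confounding. The latent variable may have any distribution and dimension. We assume that each variable has at least two and boundedly many parents, drawn independently from sufficiently spread distributions, with bounded expected out-degrees. We also assume that the mechanisms are stable, keep some private noise, and transmit each parent's value with a fixed margin.

For $n$ variables with finitely many values, a polynomial-time algorithm then uses $O(\log n)$ observational samples to find the exact parents and children of all but an expected $\varepsilon$ fraction of the targets. It also estimates the causal effects along these edges. Its constants are very large. For linear Gaussian models with unstructured error covariance, $O(n)$ samples give the same guarantee with polynomial dependence on $1/\varepsilon$. Faithfulness is not assumed. The conclusion fails for worst-case wiring, and logarithmically many samples are necessary in the finite case.

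## 1 Introduction

A scientist studying one gene usually wants to know what regulates it and what it regulates. Local causal discovery addresses this question without learning the whole network. Anonymous (2026) extended it to systems with both feedback and latent variables. Their algorithm, LoCL, returns the same adjacencies and edge marks at a target as global σ-FCI (Mooij & Claassen, 2020).

That benchmark can be empty. If an unmeasured cell state affects every gene, the σ-PAG is a complete graph with a circle at every endpoint. Existing remedies restrict the confounder, for example to a few classes or a few pervasive factors. An unrestricted confounder appears hopeless, since it can produce any distribution with no edges at all (Mazaheri et al., 2026).

We restrict the relation between the confounder and the graph instead. The confounder is chosen first, possibly by an adversary, and the parents of each variable are then drawn at random. A variable has bounded entropy. After conditioning on a few suitable proxies, it therefore remains strongly dependent on only boundedly many others. A random edge is unlikely to hit one of them, so most true edges become nearly unconfounded. The parents of a variable then serve as instruments that distinguish its children from its other associates.

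Our contributions are as follows. The positive results concern bounded in-degree, spread random wiring, and stable mechanisms with noise and edge strength bounded below. They cover edges leaving variables with at least two parents.

- We construct dependence scores that remove an arbitrary confounder from almost every edge (Theorem 1).
- We give an algorithm that recovers the direct causes, direct effects and effect sizes of almost every target. It applies to nonparametric models on a finite alphabet (Theorem 2) and to linear feedback models (Theorem 3).
- We show that random wiring cannot be dropped, and that the $O(\log n)$ sample bound has the optimal order in $n$ (Proposition 1).

## 2 Related Work

**Global causal discovery.** The closest results concern confounders that affect many variables. Frot et al. (2019) treat linear acyclic models with a few such confounders. Agrawal et al. (2023) allow nonlinear additive effects under a pervasive factor structure. Mazaheri et al. (2026) allow arbitrary discrete mechanisms and one confounder with $k$ classes. Under faithfulness, they generically identify the equivalence class of a DAG of degree $\Delta$ with $\Omega(\Delta^3\log k)$ vertices. These results concern the whole of a fixed graph. Ours concern most targets of a random graph, but allow cycles, need no bound on the complexity of the confounder, and determine edge directions. Genericity assumptions have also been used against confounding in regression (Janzing & Schölkopf, 2018; Chen et al., 2022).

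**Local causal discovery.** Methods based on Markov blankets have progressed from causally sufficient DAGs (Wang et al., 2014) to latent variables (Xie et al., 2024), selection bias (Li et al., 2026) and cycles (Anonymous, 2026). All aim at a part of a Markov equivalence class. Dai et al. (2024) obtain more in linear non-Gaussian cyclic models without latent confounding.

**Techniques.** That conditioning on a few variables decorrelates most pairs is the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012). Eldan (2020) gives a version with Gaussian observations, and Bresler (2015) uses bounded entropy to find small neighborhoods. Our choice of scale follows strong regularity arguments (Tao, 2006). Our linear score shrinks the spectrum, as in spectral deconfounding (Ćevid et al., 2020). The final tests adapt collider reasoning (Mani et al., 2006) and the data-processing rule of ARACNE (Margolin et al., 2006). The new ingredient is a form of pinning that applies to every triple, survives the deletion of any bounded set of variables, and can be decoupled from the placement of an edge.

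## 3 Background

The observed variables are $X_v$ for $v\in\mathbf O=\{1,\dots,n\}$, with $n\ge3$. Fix constants $d\ge2$, $C\ge1$ and $\gamma,\rho\in(0,1)$, and put $\kappa=1/(1-\rho)$. Logarithms are natural.

**Definition 1 (Wiring).** Each vertex $v$ has $d_v\le d$ *slots* $e=(v,t)$, one for each argument of its mechanism. A *wiring* $\pi$ assigns a vertex to every slot. The causal graph $\mathcal D$ has an edge $\pi(e)\to v$ for each slot $e$ of $v$.

We write $\mathrm{An}_r(v)$ and $\mathrm{De}_r(v)$ for the ancestors and descendants of $v$ within $r$ steps, including $v$. Thus $|\mathrm{An}_r(v)|\le d^{r+1}$.

**Assumption 1 ($\delta$-spread wiring).** The mechanisms and the law of the latent variables are fixed first. The vertices $\pi(e)$ are then drawn independently, and for every $u$,
$$\Pr[\pi(e)=u]\le\delta\ \text{ for all }e,\qquad \sum_e\Pr[\pi(e)=u]\le C .$$

Uniform wiring has $\delta=1/n$ and $C=d$. Our theorems need only a small constant $\delta$, so each slot may choose from its own short list of candidates. The learner does not know these distributions.

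**Definition 2 (Nonparametric model).** Variables take values in $[q]$, with $q\ge2$. The latent variable $L$ is an arbitrary random element. Given $L$, the mechanisms $F_v:[q]^{d_v}\to[q]$ are independent random functions, and the structural equations are
$$X_v=F_v(X_{\pi(v,1)},\dots,X_{\pi(v,d_v)}).$$
A slot is *active* if the realized $F_v$ depends on that argument. For every value of $L$ we require:

- **(N1) Noise.** $P(F_v(a)=b\mid L)\ge\gamma$ for all $a,b$.
- **(N2) Margin.** With the other arguments fixed, the transition matrix from the input at slot $e$ to the output lies in a closed convex set $\mathcal W_e$. This set depends on neither $L$ nor the other arguments. Every $W\in\mathcal W_e$ satisfies $\|xW\|_1\ge\gamma\|x\|_1$ for all row vectors $x$ with zero sum.
- **(N3) Stability.** The expected number of active slots of each vertex is at most $\rho$.

The *active subsystem* at $v$ consists of the vertices that reach $v$ through active slots, with their mechanisms and active wiring. If it is acyclic, the equations determine $X_v$ recursively. Otherwise $X_v$ is given by any fixed measurable rule that reads only $v$, $L$ and this subsystem. Examples are the unique solution, when there is one, and the least fixed point of a monotone system.

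For binary variables, (N2) says that each parent is an activator or a repressor of strength at least $\gamma$.

**Example 1.** Let $F_v(a_1,a_2)=E_0\vee(E_1\wedge a_1)\vee(E_2\wedge a_2)$, and take the least fixed point. Given $L$, the bits $E_0,E_1,E_2$ are independent, with means $L_v$, $0.4$ and $0.4$. Here $L$ is *any* random vector in $[0.1,0.6]^n$. The conditions hold with $\gamma=0.09$ and $\rho=0.72$. Since $L$ is a cause of every variable, the σ-PAG is complete and has only circles.

**Definition 3 (Linear model).** The equations are $X_v=\sum_t b_{v,t}X_{\pi(v,t)}+U_v$, where $|b_{v,t}|\ge\gamma$ and $\sum_t|b_{v,t}|\le\rho$. The error $U$ is centered. Its covariance $\Omega$ satisfies $\Omega\succeq\gamma I$ and $\Omega_{vv}\le1$, and is otherwise arbitrary. We write $X=BX+U$ and $\Sigma=\mathrm{Cov}(X)$.

For every wiring, this is a simple SCM in the sense of Bongers et al. (2021).

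**Problem Formulation:** The wiring is drawn once, and we observe $m$ independent samples of $X$. The *effect* of an edge $u\to v$ is the table $P(X_v=b\mid\mathrm{do}(X_u=a))$ in the nonparametric model, and $B_{vu}$ in the linear model.

A target $T$ is *$\varepsilon$-recovered* if two conditions hold for every pair of distinct vertices $(u,v)$ with $T\in\{u,v\}$ and $d_u\ge2$:

1. The output contains $u\to v$ exactly when $\mathcal D$ does.
2. If the edge is present, its effect is estimated within $\varepsilon$, entrywise.

When every $d_u\ge2$, this gives the exact parents and children of $T$. In that case $\mathcal D$ necessarily contains cycles.

## 4 Theoretical Foundations

The construction has a tolerance $\eta$ and a size bound $M\ge3$. Appendix A specifies the remaining parameters, including a radius $R\ge3$ and thresholds $\alpha\ge2\beta>0$. It also defines when the data are *accurate*.

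### 4.1 Dependence Scores

For each triple $A\subseteq\mathbf O$ and distinct $x,y\in A$, we define a symmetric score $I_A(x,y)$.

In the nonparametric model, we want to condition on information that many variables carry. We do not want to condition on a particular mediator or collider. We therefore let an adversary delete some variables before we choose the conditioning set.

Let $\hat H$ and $\hat I$ denote empirical entropy and mutual information, with vertex sets standing for their variables. For increasing sizes $s_0,\dots,s_J$ and decreasing sizes $k_0,\dots,k_J$, put
$$h_j(A)=\max_{K\supseteq A,\ |K|\le k_j}\ \ \min_{S\cap K=\varnothing,\ |S|\le s_j}\hat H(A\mid S).$$
These numbers lie in $[0,3\log q]$, and $J\ge3\log q/\eta$. Hence some $j<J$ has $h_j(A)-h_{j+1}(A)\le\eta$. The first such $j$ is the *level* of $A$. Let $K_A$ attain the maximum in $h_{j+1}(A)$.

**Definition 4 (Proxy set).** A *proxy set* for $A$ is a set $S$ disjoint from $K_A$ with $|S|\le s_j$ and $\hat H(A\mid S)\le h_j(A)$. Fix one such set $S_A$, and put $I_A(x,y)=\hat I(x;y\mid S_A)$.

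**Lemma 1.** *Let $A$ have level $j$.*

*(i) Every set of at most $k_j-k_{j+1}$ vertices is avoided by some proxy set.*

*(ii) If $S$ is a proxy set, $S'\cap K_A=\varnothing$ and $|S'|\le s_{j+1}-s_j$, then $\hat I(A;S'\mid S)\le\eta$.*

*(iii) Changing the proxy set changes a score by at most $3\eta$.*

We estimate the effect of $u\to v$ by adjusting for $S_A$, where $A$ is any triple containing $u$ and $v$:
$$\sum_y\hat P(X_{S_A}=y)\,\hat P(X_v=b\mid X_u=a,\,X_{S_A}=y).$$
Undefined conditional probabilities are set to $1/q$.

In the linear model, let $\hat\Sigma$ be the empirical covariance, and put
$$\hat\Sigma_\lambda=(\hat\Sigma^{-1}+\lambda I)^{-1},\qquad I_A(x,y)=\frac{|\hat\Sigma_\lambda(x,y)|}{\hat\sigma_x\hat\sigma_y},\qquad \hat\sigma_x^2=\max\{\hat\Sigma_\lambda(x,x),\gamma/2\}.$$
The effect estimate is $\hat\Sigma_\lambda(u,v)/\hat\Sigma_\lambda(u,u)$.

### 4.2 Consistency of the Scores with the Graph

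Call $z$ *tree-like* if distinct directed walks of length at most $3R$ ending at $z$ start at distinct vertices. Walks are sequences of slots and may be empty. In the linear model, let $\bar B$ be the coefficient matrix formed from the numbers $|b_e|$. Call $z$ *light* if column $z$ of $(I-\bar B)^{-1}$ has Euclidean norm at most $M$. In the nonparametric model every vertex counts as light.

**Definition 5 (Regular vertex).** A vertex $u$ is *regular* if $|\mathrm{De}_{3R}(u)|\le M$ and every vertex of $\mathrm{De}_{3R}(u)$ is tree-like and light.

For a slot $e$ of $v$, put $D_e=\mathrm{De}_R(v)$. This set does not depend on $\pi(e)$. Write $x\sim y$ if $x=y$, or if $I_A(x,y)\ge\beta$ for some triple $A$.

**Theorem 1.** *Consider either model, and fix $\varepsilon>0$, a sufficiently small $\eta$, and any $M\ge3$. There is a constant $\Lambda$, independent of $n$ and of the confounder, with the following property. Each slot $e$ has a set $\mathrm{Bad}(e)$ of at most $\Lambda$ vertices, which depends on neither the data nor $\pi(e)$. Call $e$ good if $\pi(e)$ is regular and lies outside $\mathrm{Bad}(e)$. If the data are accurate, every good slot $e=(v,t)$, with $u=\pi(e)$, satisfies:*

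**(P1)** *$I_A(u,v)\ge\alpha$ for every triple $A$ containing $u$ and $v$.*

**(P2)** *Let $z\in D_e$, $w\notin D_e\cup\{u\}$ and $A=\{w,u,z\}$. Suppose $I_A(w,u)\ge\alpha$, and put $\mu=\min\{I_A(w,u),I_A(u,z)\}$. Then:*

- *(a) $I_A(w,z)\le\mu+\beta$;*
- *(b) if $z=v$, then $I_A(w,z)\ge\beta$;*
- *(c) if $w$ is a regular parent of $u$ and $I_A(w,z)\ge\alpha$, then $I_A(w,z)<\mu-\beta$.*

**(P3)** *If $p$ is wired to another slot of $v$, no $y\notin D_e$ satisfies both $p\sim y$ and $u\sim y$.*

**(P4)** *The effect of $u\to v$ is estimated within $\varepsilon$.*

Theorem 1 holds for every wiring. Randomness enters only afterwards: since $\mathrm{Bad}(e)$ does not depend on $\pi(e)$, the slot hits it with probability at most $\delta\Lambda$.

### 4.3 Limitations of Observational Data

**Proposition 1.** *(i) Let $3\mid n$, and consider the wirings that split $\mathbf O$ into triples and make each vertex a child of the other two. In both model classes, for suitable constants, all these wirings can generate the same distribution if the confounder may depend on the wiring. Every method then recovers an expected fraction at most $1/\binom{n-1}{2}$ of the targets for one of them.*

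*(ii) In the nonparametric model with uniform wiring and all $d_v=2$, recovering an expected fraction $3/4$ of the targets requires $m\ge\log_q(n/12)$.*

## 5 Algorithm

An ordered pair $(u,v)$ *passes* if the following hold for every $w\notin\{u,v\}$, with $A=\{u,v,w\}$:

- **(T1)** $I_A(u,v)\ge\alpha$.
- **(T2)** If $I_A(w,u)\ge\alpha$, then $I_A(w,v)\ge\beta$.
- **(T3)** $\min\{I_A(w,u),I_A(w,v)\}\le I_A(u,v)+\beta$.

Test (T2) rejects confounded and reversed pairs, because some parent of $u$ is then unrelated to $v$. Test (T3) rejects indirect causes.

> **Algorithm 1**
>
> **Input:** a target $T$, the samples, the model constants and $\varepsilon$.
>
> 1. Set $\Delta=\lceil16(C+C^2)/\varepsilon\rceil$.
> 2. For a vertex $u$, define $\widehat{\mathrm{Ch}}(u)=\{v:(u,v)\text{ passes}\}$ if this set has at most $\Delta$ elements. Otherwise define $\widehat{\mathrm{Ch}}(u)=\varnothing$.
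> 3. Compute $\widehat{\mathrm{Ch}}(T)$, and compute $\widehat{\mathrm{Ch}}(u)$ for each $u$ such that $(u,T)$ passes.
> 4. Return the children $\widehat{\mathrm{Ch}}(T)$, the parents $\{u:T\in\widehat{\mathrm{Ch}}(u)\}$, and the effect estimates.

Call $u$ *clean* if its own slots, the slots wired to it, and the slots wired to its children are all good.

**Lemma 2.** *If the data are accurate, $u$ is clean and $d_u\ge2$, then $(u,z)$ passes exactly when $z$ is a child of $u$.*

**Theorem 2 (Nonparametric recovery).** *For all $q,d,C,\gamma,\rho$ and $\varepsilon\in(0,1)$, there are constants $\delta,c>0$ such that the following holds for every $n$ and every nonparametric model with $\delta$-spread wiring. Given $m\ge c\log n$ samples, Algorithm 1 runs in polynomial time, and the expected number of targets that are not $\varepsilon$-recovered is at most $\varepsilon n$.*

**Theorem 3 (Linear recovery).** *For all $d,C,\gamma,\rho$ there is a constant $c$ such that the following holds for every $\varepsilon\in(0,1)$ and every linear model with $(\varepsilon^c/c)$-spread wiring. Given $\Sigma$, the expected number of targets that Algorithm 1 fails to $\varepsilon$-recover is at most $\varepsilon n$. If $U$ is Gaussian, the same holds with $m\ge c\,(n+\log(1/\varepsilon))/\varepsilon^2$ samples in place of $\Sigma$.*

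Expectations are over the wiring and the samples. No constant depends on the confounder. For uniform wiring, Theorem 3 allows $\varepsilon=(c/n)^{1/c}$, so the failing fraction decays polynomially in $n$.

**Complexity Analysis.** In the nonparametric model, exhaustive search computes all scores with $n^{k_0+s_J+O(1)}$ entropy evaluations. Each involves at most $s_J+3$ variables. The constants are very large, so Theorem 2 is primarily a statement about identifiability and scaling. In the linear model, all targets together take $O(mn^2+n^3)$ operations. Neither procedure propagates orientations through the graph.

## 6 Discussion and Conclusion

In a stable network whose wiring is random and independent of the confounding, an uninformative σ-PAG does not prevent local causal discovery. Under our conditions on the mechanisms, most edges can be found, oriented and quantified, however complex the confounder and however large the feedback components.

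The guarantee has limits. It holds for most targets, rather than for each prescribed one. It says nothing about edges leaving a vertex with fewer than two parents. The latent variable is exogenous, and bounded expected out-degrees exclude systematic hubs. We report no experiments. Weaker stability conditions and practical constants in the nonparametric case remain open.

## A Parameters and Notation

Constants are chosen in the order $\eta$, $R$, $M$, $\delta$.

**Nonparametric model.** Put
$$\alpha=\gamma^4,\qquad\beta=\gamma^7/4,\qquad J=\lceil3\log q/\eta\rceil,\qquad N=\lceil q\log q/\eta\rceil,$$
$$s_0=1,\qquad s_{j+1}=(N+1)(s_j+2),\qquad k_J=M,\qquad k_j=(N+2)k_{j+1}.$$
Choose $\tau\in(0,\eta]$ such that two laws of at most $s_J+3$ variables within total variation distance $\tau$ have entropies within $\eta$. Choose $R\ge3$ with $(s_J+d+3)\rho^R\le\tau/2$.

The data are *accurate* if every empirical marginal of at most $s_J+3$ variables is within $\tau/2$ of the true marginal in total variation. We write $o(1)$ for a quantity bounded by a function of $\eta,q,\gamma$ that tends to zero with $\eta$.

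**Linear model.** Put $\alpha=\gamma^{3/2}/(2\kappa)$, $\beta=\alpha^3$ and $\lambda=\eta^2/M^2$. Let $R\ge3$ be least with $\kappa\rho^R\le\eta$. The data are *accurate* if $(1-\eta)\Sigma\preceq\hat\Sigma\preceq(1+\eta)\Sigma$. Constants in $O(\eta)$ depend only on $\gamma$ and $\rho$.

**Tree-like vertices.** A tree-like vertex $z$ lies on no nonempty closed walk of length at most $3R$. Moreover, $\mathrm{An}_R(z)$ contains no directed cycle. Otherwise, the vertex of the cycle nearest to $z$ would have a second walk to $z$, through its successor, of length at most $R+1$.

For a slot $e$ of $v$, let $P_e$ be the set of vertices wired to the other slots of $v$. If $u=\pi(e)$ is regular, then $|D_e|\le M$, and neither $u$ nor any vertex of $P_e$ belongs to $D_e$. We set $\mathrm{Bad}(e)=\varnothing$ whenever $|D_e|>M$.

## B Proofs of the Main Results

### B.1 Proof of Lemma 1

(i) Add the given set to $K_A$, and use the union as $K$ in the definition of $h_j(A)$.

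(ii) The set $S\cup S'$ avoids $K_A$ and has at most $s_{j+1}$ elements. Hence $\hat H(A\mid S\cup S')\ge h_{j+1}(A)\ge\hat H(A\mid S)-\eta$.

(iii) Let $S,S'$ be proxy sets and let $A'\subseteq A$. Since $s_{j+1}\ge2s_j$, part (ii) places both $\hat H(A'\mid S)$ and $\hat H(A'\mid S')$ at most $\eta$ above $\hat H(A'\mid S\cup S')$. A score is a signed sum of three such entropies. ∎

### B.2 Proof of Theorem 1 for the Nonparametric Model

**Step 1: Truncation.** Let $\mathcal E_x$ be the event that no path of $R$ active slots, with distinct vertices, ends at $x$. Condition on $L$ and sum over such paths. Independence and (N3) give $P(\mathcal E_x^c)\le\rho^R$.

Put $Y_x=X_x$ on $\mathcal E_x$, and $Y_x=1$ otherwise. On $\mathcal E_x$ the active subsystem lies in $\mathrm{An}_R(x)$. Thus $Y_x$ is a function of $L$ and of the mechanisms and slots of $\mathrm{An}_R(x)$. In particular:

> Given $L$, the mechanism $F_x$ is independent of the family $(Y_y)_{y\notin\mathrm{De}_R(x)}$.

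For accurate data, the empirical marginals of at most $s_J+3$ variables are within $\tau$ of those of $Y$. The corresponding entropies differ by at most $\eta$, and conditional mutual informations by at most $4\eta$.

We also use the following continuity bound. Suppose two laws of $(V,V')$ have total variation distance $\theta$, and $V$ takes at most $r$ values. Their entropies $H(V\mid V')$ differ by at most $h(\theta)+\theta\log r$, where $h$ is the binary entropy. To see this, couple the laws optimally and condition on the indicator that they disagree. The bound does not depend on the range of $V'$.

**Step 2: Removing one slot.** Fix $e=(v,t)$ and the wiring of all other slots, with $|D_e|\le M$. Put $\mathbf O_e=\mathbf O\setminus D_e$.

For $z\in D_e$, define a random map $\Phi_z:[q]\to[q]$. Its value $\Phi_z(a)$ is $Y_z$ computed after freezing argument $t$ of $F_v$ at $a$. Neither the maps $\Phi_z$ nor the variables $Y_x$ with $x\in\mathbf O_e$ depend on $\pi(e)$.

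If $u=\pi(e)$ is regular, then
$$P\big(Y_z\ne\Phi_z(Y_u)\big)\le2\rho^R.\tag{1}$$
Indeed, on $\mathcal E_z\cap\mathcal E_u$ the active subsystem at $z$ is acyclic. Freezing an argument can only deactivate slots. Freezing it at $X_u$ leaves the equations satisfied, so the recursive solution is unchanged.

**Step 3: Few sets are linked to any given variable.** Let $\xi$ be a random variable with at most $q^q$ values. A set $V\subseteq\mathbf O_e$ with one or two elements is *linked to $\xi$* if there are $j<J$ and $K\supseteq V$, with $|K|\le k_{j+1}$, such that the following holds. For every $Z$ with $|Z|\le Nk_{j+1}$, some $S\subseteq\mathbf O_e\setminus Z$ with $|S|\le s_j$ satisfies
$$I(Y_V;Y_{S'}\mid Y_S)\le5\eta\quad\text{for all }S'\subseteq\mathbf O_e\setminus K\text{ with }|S'|\le s_{j+1}-s_j,\tag{2}$$
$$I(Y_V;\xi\mid Y_S)>6\eta.\tag{3}$$
This definition involves neither the data nor $\pi(e)$.

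**Lemma 3.** *Any family of disjoint sets linked to $\xi$ has fewer than $\Lambda_0=JN(2k_0+1)$ members.*

*Proof.* Otherwise $N(2k_0+1)$ members share the same $j$. Join two of them if either meets the other's set $K$. Each $K$ meets at most $k_0$ members, so every subgraph has average degree at most $2k_0$. The graph is therefore $(2k_0+1)$-colorable, and it has an independent set $V_1,\dots,V_N$. Let $K_1,\dots,K_N$ be the associated sets.

Take $Z=\bigcup_iK_i$, and choose $S_i$ for $V_i$ as in the definition. Put
$$S^*=\bigcup_iS_i,\qquad S_i'=S^*\cup V_1\cup\dots\cup V_{i-1}.$$
The set $S_i'$ contains $S_i$, avoids $K_i$, and has at most $N(s_j+2)\le s_{j+1}-s_j$ elements. By (2) and (3),
$$I(Y_{V_i};\xi\mid Y_{S_i'})=I(Y_{V_i};\xi,Y_{S_i'}\mid Y_{S_i})-I(Y_{V_i};Y_{S_i'}\mid Y_{S_i})>\eta .$$
Summing by the chain rule gives $H(\xi\mid Y_{S^*})>N\eta\ge q\log q$, a contradiction. ∎

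**Lemma 4.** *Assume accurate data. Let $A$ be a triple, and let $V\subseteq A\cap\mathbf O_e$ have one or two elements. Let $Z_0\supseteq D_e$ have at most $M$ elements. If $V$ is not linked to $\xi$, then some proxy set $S$ for $A$ avoids $Z_0$ and satisfies $I(Y_V;\xi\mid Y_S)\le6\eta$.*

*Proof.* Suppose there is no such proxy set. Let $j$ be the level of $A$, and take $K=K_A$. If $|Z|\le Nk_{j+1}$, then
$$|Z\cup Z_0|\le(N+1)k_{j+1}=k_j-k_{j+1}.$$
Lemma 1(i) gives a proxy set avoiding $Z\cup Z_0$. It satisfies (2) by Lemma 1(ii) and accuracy, and (3) by supposition. Hence $V$ is linked to $\xi$. ∎

**Step 4: The bad set and (P3).** For $y\in\mathbf O_e$, put
$$\Gamma(y)=\{y\}\cup\{x:\{x\}\text{ is linked to }Y_y\},$$
and extend $\Gamma$ to sets by union. Lemma 3 gives $|\Gamma(y)|\le\Lambda_0$.

Suppose $x,y\in A\cap\mathbf O_e$ and $x\notin\Gamma(y)$. Lemma 4, accuracy and Lemma 1(iii) give $I_A(x,y)\le6\eta+4\eta+3\eta$. So for $\eta<\beta/13$,
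$$x,y\in\mathbf O_e\ \text{ and }\ x\sim y\quad\Longrightarrow\quad x\in\Gamma(y).\tag{4}$$

For each $z\in D_e$, choose a maximal disjoint family of sets linked to $\Phi_z$, by a fixed rule. Let $H_e$ be the union of all these sets. Then $|H_e|\le2M\Lambda_0$, and every set linked to some $\Phi_z$ meets $H_e$. Define
$$\mathrm{Bad}(e)=\Gamma\big(\Gamma\big(H_e\cup(P_e\cap\mathbf O_e)\big)\big).$$
This set has at most $\Lambda=(2M\Lambda_0+d)\Lambda_0^2$ elements and does not depend on $\pi(e)$.

From now on, $e$ is good and $u=\pi(e)$. If $p\sim y$ and $u\sim y$ as in (P3), then (4) gives $u\in\Gamma(\Gamma(p))\subseteq\mathrm{Bad}(e)$. This contradiction proves (P3).

**Step 5: A convenient proxy set and (P2a).** For (P1), take $V=\{u\}$ and $z=v$. For (P2), take $V=\{w,u\}$, and note that $u\in\Gamma(w)$ by (4). In both cases $V$ misses $H_e$, since $u\notin\Gamma(H_e)$. So $V$ is not linked to $\Phi_z$.

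Apply Lemma 4 with $Z_0=\mathrm{De}_{3R}(u)$, or with $Z_0=\mathrm{De}_{3R}(w)$ in case (P2c). We obtain a proxy set $S$ for $A$ that avoids $Z_0$ and satisfies
$$I(Y_V;\Phi_z\mid Y_S)\le6\eta.\tag{5}$$
Every score $I_A(x,y)$ is within $7\eta$ of $I(Y_x;Y_y\mid Y_S)$.

In case (P2), equations (1) and (5) and continuity give
$$I(Y_w;Y_z\mid Y_u,Y_S)=o(1).\tag{6}$$
By the chain rule, $I(Y_w;Y_z\mid Y_S)$ exceeds neither $I(Y_w;Y_u\mid Y_S)$ nor $I(Y_u;Y_z\mid Y_S)$ by more than (6). This proves (P2a) for small $\eta$.

**Step 6: (P1) and (P2b).** For a tree-like vertex $x$, let $\tilde Y_x$ be $F_x$ applied to the $Y$-values of its parents. It equals $Y_x$ outside an event of probability $(d+1)\rho^R$.

Let $\Psi(a)$ be $F_v$ applied to $a$ at slot $e$ and to the $Y$-values at the other slots. Since $P_e$ misses $D_e$, we have $\Psi=\Phi_v$ outside an event of probability $d\rho^R$. Define
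$$\nu_y(a)=P(\tilde Y_u=a\mid Y_S=y),\qquad W_y(a,b)=P(\Psi(a)=b\mid Y_S=y).$$

The set $S$ and the parents of $u$ avoid $\mathrm{De}_R(u)$. Step 1 and (N1) therefore give $\nu_y(a)\ge\gamma$. Likewise $S$ and $P_e$ avoid $\mathrm{De}_R(v)$. So $W_y$ is an average of matrices in $\mathcal W_e$, and $W_y\in\mathcal W_e$.

Define a law $Q$ as follows. Draw $(Y_S,Y_w,\tilde Y_u)$ from its true law, and then draw the value of $v$ from row $\tilde Y_u$ of $W_{Y_S}$. Omit $w$ in case (P1). By (1), (5), continuity and Pinsker's inequality, $Q$ is within $o(1)$ of the law of $(Y_S,Y_w,Y_u,Y_v)$.

Work under $Q$, conditionally on $Y_S=y$, and write $\nu=\nu_y$. Let $\mathbf 1_a$ be the point mass at $a$, so that $\|\mathbf 1_a-\nu\|_1\ge2\gamma$. Pinsker's inequality and (N2) give
$$I(u;v)\ge\frac{\gamma^2}{2}\sum_a\nu(a)\|\mathbf 1_a-\nu\|_1^2\ge2\gamma^4.$$
Let $\nu^w$ be the conditional law of $u$ given the value of $w$. Since $\mathrm{KL}(\nu^w\|\nu)\le\chi^2(\nu^w\|\nu)\le\|\nu^w-\nu\|_1^2/\gamma$, we also have
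$$I(w;v)\ge\frac{\gamma^2}{2}\,\mathbb E\|\nu^w-\nu\|_1^2\ge\frac{\gamma^3}{2}I(w;u).$$
Average over $y$ and use continuity. We get $I_A(u,v)\ge2\alpha-o(1)$ and, in case (P2b), $I_A(w,v)\ge2\beta-o(1)$. This proves both claims.

**Step 7: (P2c).** Here $w$ is regular, so no nonempty closed walk of length at most $2R+3$ passes through $w$, $u$ or $z$. Also, $S$ avoids the sets $\mathrm{De}_R$ of all three vertices.

Consider $\tilde Y_w,\tilde Y_u,\tilde Y_z$ in this order. Given $L$, the mechanism of each is independent of its inputs, of $Y_S$, and of the earlier members of the list. By (N1), every value of this triple has probability at least $\gamma^3$ given $Y_S$.

Replace the joint law by the one with the same $(S,w,u)$ and $(S,u,z)$ marginals in which $w$ and $z$ are independent given $(u,S)$. By (6), continuity and Pinsker's inequality, this changes the law by $o(1)$.

Given $Y_S$, the channels from $u$ to $w$ and from $u$ to $z$ have all entries at least $\gamma^3$. Each is thus a mixture giving weight $\gamma^3$ to a channel that ignores its input. Convexity of mutual information and data processing yield
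$$I(w;z\mid S)\le(1-\gamma^3)\min\{I(w;u\mid S),\,I(u;z\mid S)\}.$$
Consequently $\mu\ge(1+\gamma^3)I_A(w,z)-o(1)\ge I_A(w,z)+4\beta-o(1)$, which proves (P2c).

**Step 8: (P4).** Let $A$ be the triple used by the estimator, and take $S$ and $Q$ from the proof of (P1). By Lemma 1(ii) and Pinsker's inequality, both $\hat P(X_A\mid X_{S_A})$ and $\hat P(X_A\mid X_S)$ are within $\sqrt{2\eta}$ of $\hat P(X_A\mid X_{S_A},X_S)$ in mean $\ell_1$ distance.

The empirical law of $(X_S,X_u,X_v)$ is within $o(1)$ of $Q$. So, with empirical probability $1-o(1)$, the table $\hat P(X_u=a,X_v=b\mid X_{S_A})$ is within $o(1)$ of $\nu_y(a)W_y(a,b)$, where $y=X_S$. Since $\nu_y(a)\ge\gamma$, the estimator equals
$$\sum_yQ(y)W_y(a,b)+o(1)=P(\Psi(a)=b)+o(1).$$
Finally, $v$ is tree-like, so $u\notin\mathrm{An}_R(p)$ for all $p\in P_e$. Under $\mathrm{do}(X_u=a)$, the value of $v$ is therefore $\Psi(a)$ outside an event of probability $d\rho^R$. This proves (P4) for small $\eta$. ∎

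### B.3 Proof of Theorem 1 for the Linear Model

Write $\|\xi\|$ for standard deviation and $|c|$ for Euclidean norm. The rows of $G=(I-B)^{-1}$ have $\ell_1$ norm at most $\kappa$, so $\|X_x\|\le\kappa$. Walks longer than $R$ contribute at most $\kappa\rho^R\le\eta$ to any entry of $G$.

**Step 1: A regularized inner product.** For $\xi$ in the span of $U$, define
$$\|\xi\|_\lambda^2=\min_{c\in\mathbb R^n}\big\{\|\xi-c\cdot X\|^2+|c|^2/\lambda\big\}.$$
Solving the normal equations shows that this is a quadratic form with $\langle X_x,X_y\rangle=\Sigma_\lambda(x,y)$, where $\Sigma_\lambda=(\Sigma^{-1}+\lambda I)^{-1}$. The minimizer is $c_x=\lambda\langle X_x,\xi\rangle$. Comparison with $c=0$ gives
$$\|\xi\|_\lambda\le\|\xi\|,\qquad|c|\le\sqrt\lambda\,\|\xi\|,\qquad\sum_x\langle X_x,\xi\rangle^2\le\|\xi\|^2/\lambda.\tag{7}$$

Accuracy implies $(1-\eta)\Sigma_\lambda\preceq\hat\Sigma_\lambda\preceq(1+\eta)\Sigma_\lambda$. Hence the entries differ by at most $\eta\kappa^2$. Each score is therefore within $O(\eta)$ of its population version $r(x,y)\le1$. Let $\sigma_x$ be the population version of $\hat\sigma_x$.

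**Step 2: Removing one slot.** Let $B^e$, $X^e$ and $\langle\cdot,\cdot\rangle^e$ be the corresponding objects with $b_e$ set to zero. They do not depend on $\pi(e)$. Define
$$\Gamma(y)=\{y\}\cup\{x:|\langle X^e_x,X^e_y\rangle^e|>\eta\},\qquad\mathrm{Bad}(e)=\Gamma(\Gamma(D_e\cup P_e)).$$
By (7), $|\mathrm{Bad}(e)|\le\Lambda=(M+d)\big(1+\kappa^2/(\lambda\eta^2)\big)^2$.

Now let $e$ be good, put $u=\pi(e)$, and let $g$ be column $v$ of $(I-B^e)^{-1}$. Then
$$X=X^e+g\,b_eX_u.$$
Regularity gives $|g|\le M$, $|g_v-1|\le\eta$ and $|g_z|\le1+\eta$ for $z\in D_e$. For $x\notin D_e$ we have $|g_x|\le\eta$.

If $c$ is the minimizer for $\xi$ in either system, (7) gives
$$\|c\cdot(X-X^e)\|\le\sqrt\lambda\,\|\xi\|M\kappa=\eta\kappa\|\xi\|.$$
The two regularized norms of $\xi$ thus differ by at most $\eta\kappa\|\xi\|$. By polarization, the two inner products agree within $O(\eta)$ on variables of standard deviation at most $\kappa$.

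For $x\notin D_e$ we also have $\|X_x-X_x^e\|\le\kappa\eta$. If $x\ne y$ and $x\sim y$, then $|\langle X_x,X_y\rangle|\ge\beta\gamma/2-O(\eta)$. So for small $\eta$, any $x,y\notin D_e$ with $x\sim y$ satisfy $x\in\Gamma(y)$. Property (P3) follows as in B.2.

Let $z\in D_e$, and let $w\notin D_e$ satisfy $w\sim u$, allowing $w=u$. Then $u\in\Gamma(w)$, so $w\notin\Gamma(z)$. Hence $\langle X_w,X_z^e\rangle=O(\eta)$, and
$$\langle X_w,X_z\rangle=g_zb_e\langle X_w,X_u\rangle+O(\eta).\tag{8}$$

**Step 3: Private noise.** Let $x$ be light and tree-like, and let $c$ be the minimizer for $X_x$. The coefficient of $U_x$ in $X_x-c\cdot X$ is $G_{xx}-\sum_yc_yG_{yx}=1+O(\eta)$, by (7). Since $\Omega\succeq\gamma I$,
$$\gamma-O(\eta)\le\langle X_x,X_x\rangle=\sigma_x^2\le\kappa^2.\tag{9}$$

Suppose also that $x\in\mathrm{De}_{R+1}(x')$ for a regular vertex $x'\ne x$. There is no walk of length at most $R$ from $x$ to $x'$, so $G_{x'x}=O(\eta)$. Apply the same argument to $X_x-aX_{x'}$, where $a=\langle X_x,X_{x'}\rangle/\sigma_{x'}^2=O(1)$. It gives $\sigma_x^2(1-r(x,x')^2)\ge\gamma-O(\eta)$, and therefore
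$$r(x,x')^2\le1-\gamma/\kappa^2+O(\eta).\tag{10}$$

**Step 4: Conclusion.** Take $w=u$ and $z=v$ in (8), and use (9). The effect estimate equals $b_e+O(\eta)$, and $r(u,v)\ge\gamma^{3/2}/\kappa-O(\eta)=2\alpha-O(\eta)$. This proves (P4) and (P1).

For $w$ as in (P2), apply (8) to both $w$ and $u$ to get
$$r(w,z)=r(w,u)\,r(u,z)+O(\eta).$$
This gives (P2a). For $z=v$ it gives $r(w,v)\ge2\alpha^2-O(\eta)$, and hence (P2b). In case (P2c), the bound (10) applies to both factors. Thus
$$\mu\ge r(w,z)(1-\gamma/\kappa^2)^{-1/2}-O(\eta)\ge I_A(w,z)+\frac{\alpha\gamma}{2\kappa^2}-O(\eta).$$
Since $\alpha\gamma/(2\kappa^2)\ge2\beta$, this proves (P2c). All requirements hold when $\eta$ is a small constant multiple of $\min\{\varepsilon,1\}$. ∎

### B.4 Proof of Lemma 2

**Children pass.** Let $u\to v$ through the good slot $e$. Then $u$ is regular, and (P1) gives (T1). Take $w\notin\{u,v\}$.

Suppose $w\notin D_e$. If $I_A(w,u)<\alpha$, then (T2) and (T3) are immediate. Otherwise they follow from (P2b) and (P2a), with $z=v$.

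Suppose $w\in D_e$. Let $e'$ be the first slot on a shortest path from $v$ to $w$. It is good, and $w\in D_{e'}$. Also $u\notin D_{e'}$, because $u$ is tree-like. Apply (P2a) to $e'$ and the chain $u,v,w$:
$$I_A(u,w)\le\min\{I_A(u,v),I_A(v,w)\}+\beta.$$
This gives (T3). It gives (T2) because $\alpha\ge2\beta$.

**Other nearby descendants fail.** Let $z\in\mathrm{De}_R(u)\setminus\{u\}$ be a non-child. Let $w$ follow $u$ on a shortest path to $z$, and put $A=\{u,w,z\}$. The first two slots of the path are good, so $u$ is regular and $I_A(u,w)\ge\alpha$. If (T1) holds for $A$, apply (P2c) to the second slot:
$$I_A(u,z)<\min\{I_A(u,w),I_A(w,z)\}-\beta.$$
This violates (T3).

**All remaining vertices fail.** Let $z\notin\mathrm{De}_R(u)$, and let $p_1,p_2$ be wired to two slots of $u$. Suppose $(u,z)$ passes. For each $i$, either $p_i=z$, or (P1) and (T2) applied to $\{p_i,u,z\}$ give $p_i\sim z$. Thus $p_1\sim z$ and $p_2\sim z$, contradicting (P3) for the second slot. ∎

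### B.5 Proofs of Theorems 2 and 3

Fix $\eta$ as in Theorem 1. This fixes $R$.

**Irregular vertices.** There are three ways to be irregular.

- Since $\sum_u|\mathrm{De}_{3R}(u)|=\sum_z|\mathrm{An}_{3R}(z)|\le nd^{3R+1}$, at most $nd^{3R+1}/M$ vertices have too many descendants.
- Exploring backwards from $z$ reveals at most $d^{3R+1}$ slots. Each hits an earlier vertex with probability at most $\delta d^{3R+1}$. So $z$ fails to be tree-like with probability at most $\delta d^{6R+2}$.
- The squared Frobenius norm of $(I-\bar B)^{-1}$ is at most $n\kappa^2$. So at most $n\kappa^2/M^2$ vertices fail to be light.

A failure of either of the last two kinds makes at most $d^{3R+1}$ vertices irregular. The expected number of irregular vertices is therefore at most $\chi n$, where
$$\chi=d^{3R+1}\big(1/M+\kappa^2/M^2+\delta d^{6R+2}\big).$$

**Slots that are not good.** Let $\mathrm{out}(u)$ count the slots wired to $u$. Assumption 1 gives $\mathbb E\,\mathrm{out}(u)^2\le C+C^2$. By Cauchy–Schwarz, the expected number of slots wired to irregular vertices is at most $n\sqrt{\chi(C+C^2)}$.

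Given all other slots, $\pi(e)\in\mathrm{Bad}(e)$ has probability at most $\delta\Lambda$. The number $n_{\rm bad}$ of slots that are not good thus satisfies
$$\mathbb E\,n_{\rm bad}\le n\big(\sqrt{\chi(C+C^2)}+d\delta\Lambda\big).$$

**Errors.** Assume accurate data. Call a pair $(u,z)$ with $d_u\ge2$ *wrong* if its edge status is wrong or its effect estimate is off by more than $\varepsilon$.

By Lemma 2 and (P4), a clean $u$ with $\mathrm{out}(u)\le\Delta$ starts no wrong pair. Any other $u$ starts at most $\Delta+\mathrm{out}(u)$. Each slot that is not good makes at most $d+2$ vertices unclean. Hence the number of wrong pairs is at most
$$2\Delta(d+2)\,n_{\rm bad}+2\sum_u\mathrm{out}(u)\,\mathbf 1[\mathrm{out}(u)>\Delta].$$
This bound is a function of the wiring alone.

The second term has expectation at most $2n(C+C^2)/\Delta\le\varepsilon n/8$. Choose $M$ large, which fixes $\Lambda$, and then choose $\delta$ small, so that the first term also has expectation at most $\varepsilon n/8$. Each wrong pair affects two targets. These errors therefore account for at most $\varepsilon n/2$ targets in expectation.

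**Samples.** It remains to make the data accurate with probability at least $1-\varepsilon/2$, for every wiring.

In the nonparametric model there are at most $(n+1)^{s_J+3}$ relevant marginals, each with a bounded number of cells. Hoeffding's inequality and a union bound show that $c\log n$ samples suffice.

For centered Gaussian data, $O((n+\log(1/\varepsilon))/\eta^2)$ samples give $(1-\eta)\Sigma\preceq\hat\Sigma\preceq(1+\eta)\Sigma$ with this probability (Vershynin, 2018, Section 4.7, applied to $\Sigma^{-1/2}X$). If $\Sigma$ is given, take $\hat\Sigma=\Sigma$.

Finally, in the linear model $\eta=\Theta(\varepsilon)$ and $R=O(1+\log(1/\varepsilon))$. So $M$, $\Lambda$ and $1/\delta$ can all be taken polynomial in $1/\varepsilon$. ∎

### B.6 Proof of Proposition 1

(i) In the linear model, set every coefficient to $1/4$, and take $\Omega=\frac12(I-B)(I-B)^\top$. Its diagonal entries are $9/16$ and its least eigenvalue is $1/8$. With Gaussian errors, $X\sim\mathcal N(0,I/2)$ for every partition.

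In the nonparametric model, use Example 1 with transmission probability $b$ in place of $0.4$. Consider one triple and the eight latent values in $\{0.1,0.6\}^3$. At $b=0$ they give linearly independent laws, whose uniform mixture is $\mathrm{Bernoulli}(0.35)^{\otimes3}$. These laws are continuous in $b$. So for some $b>0$, a mixture with positive weights still gives that product law, and (N1)–(N3) hold with suitable constants. Use independent copies of this mixture on the different triples.

In both cases the data do not depend on the partition. For a uniformly random partition, the two parents of a target form a uniformly random pair of other vertices. The bound follows by averaging.

(ii) By fixing its random seed, we may assume that the method is deterministic. It then has at most $q^{mn}$ possible outputs. By Markov's inequality, it recovers at least half of the targets with probability at least $1/2$.

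A fixed output is correct at $T$ only if both slots of $T$ fall in a prescribed set of at most three vertices, namely $T$ and its reported parents. These events are independent across targets. So a fixed output is correct at half of the targets with probability at most $2^n(3/n)^n$. Hence $q^{mn}(6/n)^n\ge1/2$, which gives $q^m\ge n/12$. ∎
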